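\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathsf{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\J{\mathcal{J}}
\numberwithin{equation}{section}

\title[Irreversible reinsurance with treaty-dependent fixed costs]{Irreversible reinsurance with treaty-dependent fixed costs: a sharp factor $e$ for a single contract}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An insurer with diffusive surplus minimizes expected discounted capital injections. Access to a reinsurance treaty requires a non-refundable fee, which is paid out of the surplus. Federico, Ferrari and Torrente found the best single perpetual contract when all treaties carry the same fee. We let the fee depend on the treaty and ask how much can be gained by signing more than once. We prove an explicit lower bound on the cost of every policy, however often it renegotiates, and we construct a single contract whose cost is at most $e$ times this bound. At zero initial surplus the factor is $e/(e-1)$. Both constants are sharp, already for proportional reinsurance with two fee levels. The treaty has to be selected at the signing date: selecting it in advance, which is optimal under a flat fee, can lose an arbitrarily large factor. Without discounting, the lower bound is the exact value, and $n$ contracts attain it when there are $n$ fee levels. With discounting, we give a menu with two fee levels for which the excess cost of $N$ contracts is of exact order $1/N$.
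\end{abstract}

\maketitle

{\textbf{Keywords}}: reinsurance; fixed cost; capital injections; optimal stopping; renegotiation.

\smallskip

{\textbf{MSC2020 subject classification}}: 91G05, 60G40, 93E20.

\section{Introduction}
\label{sec:intro}

Setting up a reinsurance contract takes money that the insurer does not get back. The amount need not be the same for all contracts. A large cession may have to be placed with several reinsurers, and a company with several lines of business may negotiate each of them separately. An insurer with little capital then has a reason to buy modest cover now and better cover later. A model in which reinsurance is bought only once excludes this, and one would like to know how much the exclusion costs.

Our starting point is the model of Federico, Ferrari and Torrente \cite{FFT}. The surplus follows the diffusion approximation of the Cram\'er--Lundberg process, and risk is measured by expected discounted capital injections. One perpetual contract can be signed, against a fee that does not depend on the treaty. The solution in \cite{FFT} has two steps. A static problem gives the retention level, which is the one found by Eisenberg and Schmidli \cite{ES} for freely adjustable reinsurance. The contract is then signed when the surplus reaches a barrier. Reinsurance under a fixed cost is studied for other criteria in \cite{BC}, \cite{EY}, \cite{LZYao} and \cite{LZYin}. Sequences of irreversible contracts are treated by singular control in \cite{YPW} and in \cite{LL}, where a single contract turns out to be preferred in a mean-variance Stackelberg game. In the theory of real options, \cite{DMV} shows that a choice between two irreversible projects can create a waiting region with one project at each end, and \cite{KMP} compares lumpy and stepwise investment. We are not aware of an earlier bound, valid for all fee schedules, on what an insurer loses by signing only once.

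We keep the dynamics and the criterion of \cite{FFT}, and we allow any compact menu of treaties with a lower semicontinuous fee. The single contract is compared with a generous benchmark. In the benchmark, every payment counts towards every later treaty, and the insurer may move at will among all treaties whose fee is covered by past payments. Under a flat fee this freedom is worthless, so that the policy of \cite{FFT} cannot be improved at all (Proposition \ref{prop:flat}).

Our main result is that, for a general fee, the best single contract can be improved by at most the factor $e$. At zero initial surplus the factor is $e/(e-1)$. Neither constant depends on the claim distribution, the loadings, the discount rate or the fees. The proof has two parts. Theorem \ref{th:lower} bounds the cost of every policy from below by an explicit integral. Theorem \ref{th:single} constructs a single contract whose cost is within the stated factor of that integral. This contract is signed when the surplus leaves an interval. The insurer takes a cheaper treaty if the surplus falls and a more protective one if it rises.

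Theorem \ref{th:sharp} shows that both constants are sharp. The examples use proportional reinsurance, exponential claims and two fee levels, and they need only one additional contract. The factor $e$ is approached even when the ratio of the two fees is arbitrarily close to one. The same family shows that the two-step procedure does not survive such a perturbation: a treaty selected in advance can lose an arbitrarily large factor, however well it is timed.

Finally, we ask how many contracts are needed to close the gap. Without discounting we solve the benchmark problem. Its value is our lower bound, and a ladder of at most $n$ barriers is optimal when there are $n$ fee levels (Theorem \ref{th:ladder}). With discounting, finitely many contracts need not suffice. If quota shares are free and excess-of-loss treaties carry a fee, then, under mild conditions on the data, the excess cost of $N$ contracts is of exact order $1/N$ (Theorem \ref{th:rate}). The constants in this last result depend on the data, and we do not claim a rate that is uniform over all menus.

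Section \ref{sec:setting} sets up the model, Section \ref{sec:sol} contains the general results, and Section \ref{sec:examples} the examples. The longer proofs are in the Appendix.

\section{Problem Formulation}
\label{sec:setting}

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\P)$ satisfying the usual conditions. A \emph{menu} is a set $\B$ of treaties, with a distinguished element $1$ that stands for no reinsurance. Under the treaty $b$ the surplus has drift $m(b)$ and variance rate $v(b)$. The fee of $b$ is $K(b)$. The following is assumed throughout.

\begin{assumption}\label{ass}
The set $\B$ is a compact metric space, $m:\B\to\R$ and $v:\B\to[0,\infty)$ are continuous, and $K:\B\to[0,\infty)$ is lower semicontinuous. Moreover $K(1)=0$, $m(1)>0$, and $m(b)<0$ whenever $v(b)=0$.
\end{assumption}

In \cite{FFT} one has $\B=[0,1]$ and
\begin{equation}\label{eq:mv}
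m(b)=\lambda\big(\theta\,\E[r(Z,b)]-(\theta-\eta)\mu\big),\qquad v(b)=\lambda\,\E[r(Z,b)^2].
\end{equation}
Here $\lambda$ is the claim intensity, $Z$ is a claim with $\mu=\E[Z]$ and $\sigma^2=\E[Z^2]<\infty$, and $0<\eta<\theta$ are the loadings of the insurer and of the reinsurer. The retained part of a claim $z$ is $r(z,b)$. It equals $bz$ for proportional reinsurance (a quota share) and $z\wedge\frac{b}{1-b}$ for excess-of-loss reinsurance. The fee in \cite{FFT} is \emph{flat}, that is, constant on $\B\setminus\{1\}$. Assumption \ref{ass} also covers $n$ lines of business with a flat fee $K_i$ for each line. In that case $\B=[0,1]^n$ and $K(b)=\sum_iK_i\mathbf 1_{\{b_i<1\}}$.

A \emph{policy} is a pair $a=(b_t,k_t)_{t\ge0}$. The treaty in force, $b_t$, is progressively measurable. The total of the fees paid, $k_t$, is adapted, nondecreasing and right-continuous, with $k_{0-}=0$. The only constraint is
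\begin{equation}\label{eq:adm}
K(b_t)\le k_t,\qquad t\ge0 .
\end{equation}
We denote the set of policies by $\A$. For an initial surplus $x\ge0$, set
\[
Y_t:=x+\int_0^tm(b_s)\,ds+\int_0^t\sqrt{v(b_s)}\,dW_s,\qquad I_t:=\sup_{0\le s\le t}(k_s-Y_s)^+,\qquad I_{0-}:=0 .
\]
Then $I$ is the cumulative capital injection and $X:=Y-k+I\ge0$ is the surplus. We also use the surplus gross of fees,
\[
S:=X+k=Y+I\ge k,
\]
with $X_{0-}=S_{0-}=x$. For a discount rate $\rho\ge0$, the cost of a policy and the benchmark value are
\[
\J(x,a):=\E\bigg[\int_{[0,\infty)}e^{-\rho t}\,dI_t\bigg],\qquad V(x):=\inf_{a\in\A}\J(x,a).
\]
The cost equals $\rho\,\E\int_0^\infty e^{-\rho t}I_t\,dt$ if $\rho>0$, and $\E[I_\infty]$ if $\rho=0$. Hence lowering the process $k$ does not raise the cost, and raising it by at most $\varepsilon$ raises the cost by at most $\varepsilon$.

A policy \emph{uses at most $N$ contracts} if there are stopping times $\tau_1\le\dots\le\tau_N\le\tau_{N+1}:=\infty$ such that $(b,k)=(1,0)$ on $[0,\tau_1)$ and $(b,k)$ is constant in time on each $[\tau_i,\tau_{i+1})$. Let $U_N(x)$ be the infimum of $\J(x,\cdot)$ over these policies. Let $U^{\rm det}(x)$ be the infimum over the policies with at most one contract whose treaty is deterministic, although it may depend on $x$. Then
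\[
V\le\dots\le U_2\le U_1\le U^{\rm det}.
\]
For a flat fee and $\rho>0$, $U_1$ is the value function of \cite{FFT}, and \cite[Theorem 3.2]{FFT} gives $U_1=U^{\rm det}$.

\begin{remark}
Condition \eqref{eq:adm} holds if each new contract is charged in full, and also if an upgrade is charged only the difference between two fees. A lower bound on $V$ therefore applies to both conventions, and to any other that charges more. Refunds are excluded; see Remark \ref{rem:refund}.
\end{remark}

\section{Solution to the problem}
\label{sec:sol}

We first introduce the function $\Lambda$ that governs the problem (Section \ref{sec:reform}). We then show that $\Lambda\le V$ (Section \ref{sec:lower}) and that $U_1\le e\Lambda$ (Section \ref{sec:single}). The undiscounted problem is solved in Section \ref{sec:ladder}.

\subsection{Reformulation of the problem}
\label{sec:reform}

For $\rho>0$, let $p(b)$ be the unique positive zero of the strictly decreasing function
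\begin{equation}\label{eq:p}
q\longmapsto\frac{v(b)}{2q}-m(b)-\rho q,\qquad q>0.
\end{equation}
In the notation of \cite{FFT}, $p(b)=-1/\gamma^-(b)$. As $\rho\downarrow0$, $p(b)$ increases to $v(b)/(2m(b))$ if $m(b)>0$, and to $\infty$ otherwise. This limit defines $p(b)$ for $\rho=0$. By Assumption \ref{ass}, for every $\rho\geq0$ the function $1/p$ is finite and continuous on $\B$, and $p(1)<\infty$.

Holding $b$ forever from the surplus $y$ costs $p(b)e^{-y/p(b)}$ if $y\ge0$, and $p(b)-y$ if $y<0$. This is \cite[Section 3.1]{FFT}; the case $v(b)=0$ is a direct computation, and the case $\rho=0$ follows by monotone convergence. Therefore signing $b$ at the surplus $w$, and keeping it, costs
\begin{equation}\label{eq:g}
g_b(w)=\int_w^\infty\psi_b(y)\,dy,\qquad\text{where }\ \psi_b(y):=\exp\Big(-\frac{(y-K(b))^+}{p(b)}\Big).
\end{equation}
We obtain $\Lambda$ by minimizing under the integral sign:
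\begin{equation}\label{eq:Lambda}
\Lambda(x):=\int_x^\infty\psi(y)\,dy,\qquad \psi:=\min_{b\in\B}\psi_b=e^{-h},\qquad h(y):=\max_{b\in\B}\frac{(y-K(b))^+}{p(b)} .
\end{equation}
The maximum is attained, by upper semicontinuity, and we call a maximizer \emph{active at $y$}. The function $h$ is convex and nondecreasing, with $h(0)=0$ and $h(y)\ge y/p(1)$. If $b$ is active at $y>0$, then $K(b)<y$ and $1/p(b)$ is a subgradient of $h$ at $y$. Taking cluster points of treaties that are active at $y_n\uparrow y$, and at $y_n\downarrow y$, we get for every $y>0$
\begin{equation}\label{eq:active}
\text{treaties $b_-,b_+$, both active at $y$, with }\ \frac1{p(b_-)}=h'_-(y),\quad\frac1{p(b_+)}=h'_+(y).
\end{equation}
Here $h'_\pm$ are the one-sided derivatives of $h$. Both are at least $1/p(1)$.

\begin{remark}
Let $\mathcal E$ be a standard exponential random variable. Then
\[
g_b(x)=\E\big[(K(b)+p(b)\mathcal E-x)^+\big],\qquad\Lambda(x)=\E\Big[\min_{b\in\B}\,(K(b)+p(b)\mathcal E-x)^+\Big].
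\]
So $\Lambda$ is the cost of an insurer who sees $\mathcal E$ before choosing. The quantity $\min_b(K(b)+p(b)t)$ is the offline optimum of the multislope ski rental problem \cite{LPR}. The numbers $e/(e-1)$ and $e$ occur there too, as competitive ratios of randomized online strategies. That is a different comparison from ours, and we do not use those results.
\end{remark}

\subsection{A lower bound for every policy}
\label{sec:lower}

Money that has been paid is lost, so after total payments $\kappa$ the effective fee of $b$ is $K(b)\vee\kappa$. Accordingly, for $\kappa\ge0$ we set
\begin{equation}\label{eq:Lk}
\Lambda_\kappa(w):=\int_w^\infty e^{-h_\kappa(y)}\,dy,\qquad h_\kappa(y):=\max_{b\in\B}\frac{\big(y-(K(b)\vee\kappa)\big)^+}{p(b)} .
\end{equation}
Then $\Lambda_0=\Lambda$, and $\Lambda_\kappa(w)$ is nondecreasing in $\kappa$. Below, a term evaluated at a stopping time $\tau$ is zero on $\{\tau=\infty\}$.

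\begin{lemma}\label{lem:sub}
Let $\rho>0$ and $\varepsilon>0$, and let $a\in\A$ be such that $k$ takes values in $\{0,\varepsilon,2\varepsilon,\dots\}$. Then, for every stopping time $\tau$,
\[
\E\bigg[\int_{[\tau,\infty)}e^{-\rho t}\,dI_t\bigg]\ \ge\ \E\big[e^{-\rho\tau}\Lambda_{k_\tau}(S_{\tau-})\big].
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:lower}
For every $\rho\ge0$ and $x\ge0$ we have $V(x)\ge\Lambda(x)$.
\end{theorem}

\begin{proof}
Let $\rho>0$ and $a\in\A$. Replace $k$ by $\varepsilon(\lfloor k/\varepsilon\rfloor+1)$. This gives a policy whose cost is at most $\J(x,a)+\varepsilon$. By Lemma \ref{lem:sub} with $\tau=0$, its cost is at least $\Lambda(x)$. Now let $\varepsilon\downarrow0$.

The undiscounted cost of a policy is at least its cost at any rate $\rho>0$. As $\rho\downarrow0$, the upper semicontinuous functions $b\mapsto(y-K(b))^+/p(b)$ decrease on the compact set $\B$, so their maxima decrease to the maximum of the limit. The case $\rho=0$ follows by monotone convergence in \eqref{eq:Lambda}.
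\end{proof}

The lemma also shows that renegotiation is of no use under a flat fee. In essence this is the optimality of a constant retention \cite{ES}, applied after the fee has been paid.

\begin{proposition}\label{prop:flat}
If $\rho>0$ and $K\equiv K_0>0$ on $\B\setminus\{1\}$, then $V=U_1$.
\end{proposition}

\begin{proof}
Let $b^*$ minimize $p$. Given $a\in\A$, let $\tau:=\inf\{t:k_t\ge K_0\}$. Then $b_t=1$ for $t<\tau$, and we may lower $k$ to $K_0\mathbf 1_{\{t\ge\tau\}}$. Since $\Lambda_{K_0}\ge g_{b^*}$, Lemma \ref{lem:sub} shows that the resulting policy costs at least as much as the single contract $b^*$ signed at $\tau$.
\end{proof}

\subsection{A single contract}
\label{sec:single}

Fix $x\ge0$, and let $y^*$ maximize $(y-x)\psi(y)$ over $y>x$. A maximizer exists because $\psi(y)\le e^{-y/p(1)}$. The first-order condition for the concave function $\log(y-x)-h(y)$ is
\[
h'_-(y^*)\le\frac1{y^*-x}\le h'_+(y^*).
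\]
Let $b_\pm$ be the treaties given by \eqref{eq:active} at $y^*$, and put $w_\pm:=y^*-p(b_\pm)$. The first-order condition then reads $w_-\le x\le w_+$. Let $a^*$ be the following policy:
\begin{equation}\label{eq:rule}
\begin{gathered}
\text{wait until the first time $\tau$ at which the surplus equals $w_-$ or $w_+$,}\\
\text{then sign $b_-$ or $b_+$, respectively, and keep it forever.}
\end{gathered}
\end{equation}
If $w_-=w_+$, either treaty is signed at once. If $w_-<0$, this is a barrier rule.

\begin{theorem}\label{th:single}
For every $\rho\ge0$ and $x\ge0$,
\[
\Lambda(x)\ \le\ V(x)\ \le\ U_1(x)\ \le\ \J(x,a^*)\ \le\ e\,\Lambda(x).
\]
At zero surplus, with $D:=\min_{b\in\B}(K(b)+p(b))$,
\[
U_1(0)\ \le\ D\ \le\ \frac{e}{e-1}\,\Lambda(0).
\]
In particular, $U_1\le eV$ and $U_1(0)\le\frac e{e-1}V(0)$.
\end{theorem}

\begin{proof}
{\bf Step 1.} Consider the decreasing affine function $\ell(w):=e\,\psi(y^*)(y^*-w)$. Dropping the positive part in \eqref{eq:g} gives $g_b(w)\le p(b)e^{-(w-K(b))/p(b)}$ for all $w$. Since $b_\pm$ are active at $y^*$,
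\begin{equation}\label{eq:ends}
g_{b_\pm}(w_\pm)\le p(b_\pm)\exp\Big(1-\frac{y^*-K(b_\pm)}{p(b_\pm)}\Big)=e\,\psi(y^*)\,p(b_\pm)=\ell(w_\pm).
\end{equation}

{\bf Step 2.} In this step $X$ and $I$ are the processes without reinsurance. Capital is injected before $\tau$ only if $w_-<0$. In that case $y^*<p(b_-)$, so $h(y^*)\le y^*/p(b_-)<1$ and $\ell'=-e\psi(y^*)<-1$. In all cases, therefore, $(1+\ell')\,dI_t\le0$ on $[0,\tau]$. On this interval we also have $X_t\le w_+<y^*$, and hence $m(1)\ell'-\rho\,\ell(X_t)\le0$. By It\^o's formula,
\[
e^{-\rho t}\ell(X_t)+\int_0^te^{-\rho s}\,dI_s,
\]
stopped at $\tau$, is a nonnegative supermartingale. Since $v(1)>0$, $\tau$ is finite almost surely. With \eqref{eq:ends} and the strong Markov property we get
\[
\J(x,a^*)\le\E\bigg[\int_0^\tau e^{-\rho s}\,dI_s+e^{-\rho\tau}\ell(X_\tau)\bigg]\le\ell(x)=e\,(y^*-x)\psi(y^*)\le e\,\Lambda(x).
\]
The last inequality holds because $\psi$ is nonincreasing. Together with Theorem \ref{th:lower}, this proves the first claim.

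{\bf Step 3.} Since $g_b(0)=K(b)+p(b)$, we have $U_1(0)\le D$. If $K(b)<y\le D$, then
\[
\frac{y-K(b)}{p(b)}\le\frac{y-K(b)}{D-K(b)}\le\frac yD .
\]
Hence $h(y)\le y/D$ on $[0,D]$, and $\Lambda(0)\ge\int_0^De^{-y/D}dy=(1-e^{-1})D$.
\end{proof}

The choice of $y^*$ parallels a known argument in monopoly pricing: under a monotone hazard rate, the best posted price earns at least $1/e$ of the expected value \cite{DRY}. Here the slope $1/(y^*-x)$ need not belong to any treaty on the menu. Waiting between $w_-$ and $w_+$ takes the place of the missing treaty.

\subsection{The undiscounted problem}
\label{sec:ladder}

Let $\rho=0$, and let $\C\subset\B$ be a finite set containing $1$. Define $h_\C$ and $\Lambda_\C$ as in \eqref{eq:Lambda}, with $\C$ in place of $\B$. The function $h_\C$ is convex and piecewise linear. So there are treaties $b^0=1,b^1,\dots,b^n\in\C$ with $p(b^0)>\dots>p(b^n)$, and levels $0=y_0\le y_1<\dots<y_{n+1}=\infty$, such that
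\[
h_\C(y)=\frac{y-K(b^i)}{p(b^i)}\qquad\text{for }y_i\le y\le y_{i+1}.
\]
Evaluating two consecutive formulas at $y_i$ gives $K(b^{i-1})\le K(b^i)\le y_i$.

The \emph{ladder policy} of $\C$ is defined as follows. If $x\in[y_j,y_{j+1})$, it starts with $b^j$. For each $i>j$, it passes to $b^i$ when $S$ first reaches $y_i$. It always keeps $k_t=K(b_t)$. It uses at most $|\C|-1$ contracts.

\begin{theorem}\label{th:ladder}
Let $\rho=0$ and $x\geq0$.
\begin{enumerate}[(i)]
\item The ladder policy of $\C$ costs $\Lambda_\C(x)$.
\item $V(x)=\Lambda(x)$.
\item If $K$ takes $n$ values on $\B\setminus\{1\}$, then a ladder policy is optimal and $U_n(x)=V(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

For a flat fee $K_0$, and a minimizer $b^*$ of $p$ with $p(b^*)<p(1)$, the ladder has the single barrier $y_1=K_0\,p(1)/(p(1)-p(b^*))$. This is the expression $\hat x_{b^*}$ that bounds the discounted barrier from above in \cite[Proposition 3.5]{FFT}.

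\section{Examples and Illustrations}
\label{sec:examples}

\subsection{Proportional reinsurance with two fee levels}
\label{sec:prop}

Take \eqref{eq:mv} with $r(z,b)=bz$ and exponential claims. For $K_0>0$, $L>0$ and $R>2$, let
\begin{equation}\label{eq:tier}
K(1)=0,\qquad K(b)=K_0\ \text{ for }\tfrac1R\le b<1,\qquad K(b)=K_0+L\ \text{ for }0\le b<\tfrac1R .
\end{equation}
Thus very large cessions carry a surcharge $L$. With $L=0$ this would be the model of \cite[Section 4.1]{FFT}.

\begin{theorem}\label{th:sharp}
Let $\rho\ge0$ and $\varepsilon\in(0,1)$. Each of the following holds for a suitable choice of the remaining parameters in the model \eqref{eq:tier}.
\begin{enumerate}[(i)]
\item $L\le\varepsilon K_0$, and $U_1(x)\ge(e-\varepsilon)\,U_2(x)$ for some $x$.
\item $U_1(0)\ge\big(\frac e{e-1}-\varepsilon\big)\,U_2(0)$.
\item $L\le\varepsilon K_0$, and $U^{\rm det}(x)\ge\varepsilon^{-1}\,U_1(x)$ for some $x$.
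\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Since $U_2\ge V$, neither constant of Theorem \ref{th:single} can be lowered. In (i), the insurer is just short of the capital needed for a treaty that removes almost all risk. With two contracts it waits for that capital under the cheaper treaty, and with one it must wait without cover. By (iii), no constant guarantee holds for rules that sign a given treaty at a barrier. The second exit in \eqref{eq:rule} is therefore needed.

\begin{remark}\label{rem:robust}
The two constants remain sharp in two other settings, as we check after the proof of Theorem \ref{th:sharp}. In the first, the second contract is charged in full, with no credit for the first fee. In the second, the company has two independent lines, each with proportional reinsurance and its own flat fee, and each line is reinsured once and for all. There, a common signing date for the two lines can cost a factor arbitrarily close to $e$.
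\end{remark}

\begin{remark}\label{rem:refund}
No constant bound holds if a fraction $\vartheta>0$ of the fee is returned on cancellation. Take the model of \cite{FFT}, with flat fee $K_0$ and $p^*:=\min p<p(1)$. For $x\ge\hat x_{b^*}$, \cite[Proposition 3.5 and Theorem 3.6]{FFT} give $U_1(x)=p^*e^{-(x-K_0)/p^*}$. Signing at once, and cancelling when the surplus first reaches zero, would cost $e^{-(x-K_0)/p^*}p(1)e^{-\vartheta K_0/p(1)}$. The ratio of the two costs tends to infinity with $K_0$.
\end{remark}

\subsection{Proportional and excess-of-loss reinsurance on one menu}
\label{sec:both}

Let $\B$ be the disjoint union of two copies of $[0,1]$, with $m$ and $v$ given by \eqref{eq:mv}. The first copy consists of the quota shares, which carry no fee. The second consists of the excess-of-loss treaties, which carry a fee $L>0$. For $\rho=0$, two contracts are optimal by Theorem \ref{th:ladder}. Discounting changes this.

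\begin{theorem}\label{th:rate}
For this menu, assume that $\rho>0$, that $\eta<\theta<2\eta$, and that the claim size has a density. For every $L>0$ and $x\in(0,L]$ there are constants $0<c<C$, depending on $x$ and on the data of the model, such that
\[
\frac cN\ \le\ U_N(x)-V(x)\ \le\ \frac CN\qquad\text{for all }N\ge1 .
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The loadings $\theta=0.5$ and $\eta=0.3$ used in \cite{FFT} satisfy the hypothesis. The reason for the result is that the insurer, as it gets closer to buying excess-of-loss cover, retains a larger share in order to get there sooner. The best quota share thus varies with the surplus, in contrast with \cite{ES} and \cite{FFT}, and $N$ contracts can follow it only approximately. The order $1/N$ for a quadratic tracking error is familiar from discrete hedging; see \cite{Fu}.

\appendix

\section*{Proof of Lemma \ref{lem:sub}}
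\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $\mathcal L_bf:=\frac12v(b)f''+m(b)f'$. By the It\^o--Tanaka and occupation time formulas, It\^o's formula holds for a continuous semimartingale and a function $f\in C^1$ with Lipschitz derivative, with any Borel version of $f''$. We always take the right derivative of $f'$.

\begin{proof}
Fix $\kappa\ge0$. The function $h_\kappa$ is convex and Lipschitz, and it vanishes on $(-\infty,\kappa]$. So $\Lambda_\kappa'=-e^{-h_\kappa}$ is Lipschitz, with values in $[-1,0]$.

Let $K(b)\le\kappa$. Then $h_\kappa(y)\ge(y-\kappa)/p(b)$. By convexity, the right derivative of $h_\kappa$ is at least $1/p(b)$ on $[\kappa,\infty)$. For $w\ge\kappa$ this gives
\[
\Lambda_\kappa''(w)\ge\frac{e^{-h_\kappa(w)}}{p(b)},\qquad\Lambda_\kappa(w)\le p(b)\,e^{-h_\kappa(w)} .
\]
In particular $\Lambda_\kappa\le p(1)$ on $[\kappa,\infty)$. By the definition of $p(b)$,
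\begin{equation}\label{eq:subsol}
(\mathcal L_b-\rho)\Lambda_\kappa(w)\ge e^{-h_\kappa(w)}\Big(\frac{v(b)}{2p(b)}-m(b)-\rho\,p(b)\Big)=0,\qquad w\ge\kappa\ge K(b).
\end{equation}

The process $k$ has finitely many jumps on each bounded interval and is constant between them. Between jumps, $I$ and $S$ are continuous, and we apply It\^o's formula to $e^{-\rho t}\Lambda_{k_t}(S_t)$. The $dt$ term is nonnegative by \eqref{eq:subsol}, since $S_t\ge k_t\ge K(b_t)$. The $dI$ term is at least $-e^{-\rho t}dI_t$. At a jump time $t$, and also at $t=\tau$, we have $\Delta S_t=\Delta I_t$, so that
\[
\Lambda_{k_t}(S_t)+\Delta I_t\ \ge\ \Lambda_{k_t}(S_{t-})\ \ge\ \Lambda_{k_{t-}}(S_{t-}).
\]
Adding these contributions, we obtain on $\{\tau\le T\}$, for any constant $T$,
\[
e^{-\rho T}p(1)+\int_{[\tau,T]}e^{-\rho t}\,dI_t\ \ge\ e^{-\rho\tau}\Lambda_{k_\tau}(S_{\tau-})+\int_\tau^Te^{-\rho t}\Lambda_{k_t}'(S_t)\sqrt{v(b_t)}\,dW_t .
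\]
The last integrand is bounded. Take expectations on $\{\tau\le T\}$ and let $T\to\infty$.
\end{proof}

\section*{Proof of Theorem \ref{th:ladder}}

\begin{proof}
(i) The functions $g_{b^i}$ and $\Lambda_\C$ have the same derivative on $[y_i,y_{i+1}]$. Let $f_i$ be $g_{b^i}$ plus the constant for which $f_i=\Lambda_\C$ on that interval. On $[K(b^i),y_{i+1}]$ we have $f_i\ge0$ and $\mathcal L_{b^i}f_i=0$, and $f_i'(K(b^i))=-1$.

Let $i(t)$ be the index of the treaty in force at time $t$. While $i(t)=i$, the process $S$ stays in $[K(b^i),y_{i+1}]$, and $I$ increases only when $S=K(b^i)$. Passing to $b^i$ requires no injection, because $K(b^i)\le y_i$. Moreover $f_{i-1}(y_i)=f_i(y_i)$. Hence $f_{i(t)}(S_t)+I_t$ is a martingale that starts from $\Lambda_\C(x)$. It follows that $\E[I_t]\le\Lambda_\C(x)$ for all $t$, so the cost is at most $\Lambda_\C(x)$. The reverse inequality is Theorem \ref{th:lower} for the menu $\C$.

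(ii) Enumerate the positive rationals and choose a treaty active at each of them. Let $\C_n$ consist of $1$ and the first $n$ chosen treaties. The functions $h_{\C_n}$ increase to a nondecreasing function that equals $h$ at the positive rationals. As $h$ is continuous, the limit is $h$ on $[0,\infty)$. By dominated convergence $\Lambda_{\C_n}(x)\to\Lambda(x)$. Now use (i) and Theorem \ref{th:lower}.

(iii) For each of the $n$ values $\kappa$, choose a maximizer of $1/p$ on the compact set $\{K\le\kappa\}$. Let $\C$ consist of these treaties and $1$. Then $h_\C=h$ and $|\C|\le n+1$.
\end{proof}

\section*{Proof of Theorem \ref{th:sharp}}

\begin{proof}
{\bf Step 1: the parameters.} Fix $\theta>0$, $K_0>0$ and $L>0$. For each $R$, let the claims have mean $\mu=\theta R$, so that $\sigma^2=2\mu^2$. By \eqref{eq:p}, $p(b)$ is the positive root of
\[
\frac{\rho}{\lambda\mu\theta}\,p^2+\Big(b-\frac{\theta-\eta}{\theta}\Big)p=Rb^2 ,
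\]
whenever it is finite. As $\lambda\to\infty$ and $\eta\uparrow\theta$, this root tends to $Rb$, uniformly for $b\in[R^{-2},1]$. Choose $\lambda$ and $\eta$, depending on $R$, so that
\begin{equation}\label{eq:approx}
\Big|\frac{p(b)}{Rb}-1\Big|\le\frac1R\qquad\text{for all }b\in[R^{-2},1],
\end{equation}
both at the given discount rate and at the rate zero. Below, $x\in[0,K_0+L)$ is fixed and limits are taken as $R\to\infty$.

{\bf Step 2: two contracts.} Use the undiscounted ladder policy of $\C=\{1,R^{-1},R^{-2}\}$. Discounting can only lower its cost. We have $p(R^{-1})\to1$ and $p(R^{-2})\to0$. So Theorem \ref{th:ladder}(i) and dominated convergence give
\begin{equation}\label{eq:U2}
\limsup U_2(x)\le\int_x^{K_0+L}e^{-(y-K_0)^+}dy .
\end{equation}

{\bf Step 3: one contract.} We claim that, for any menu and any $d\ge0$ with $K+p\ge d$ on $\B$,
\begin{equation}\label{eq:U1gen}
U_1(x)\ge g_1(x)-g_1(d).
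\end{equation}
Each $g_b$ is nonnegative, nonincreasing and, if finite, $1$-Lipschitz. Also $g_b(0)=K(b)+p(b)$. Hence, for $w\ge0$,
\[
g_b(w)\ge(d-w)^+\ge g_1(w)-g_1(d).
\]
By the strong Markov property, a single contract $b_\tau$ signed at $\tau$ costs at least
\[
g_1(x)+\E\big[e^{-\rho\tau}\big(g_{b_\tau}(X_{\tau-})-g_1(X_{\tau-})\big)\big]\ \ge\ g_1(x)-g_1(d).
\]
This proves \eqref{eq:U1gen}.

Now let $L=1$. By \eqref{eq:tier} and \eqref{eq:approx}, we may take $d=K_0+1-1/R$ when $R$ is large. Since $p(1)\to\infty$, we get $\liminf U_1(x)\ge K_0+1-x$. Combining this with \eqref{eq:U2}, for $u\in[0,1)$,
\[
\liminf\frac{U_1(K_0+u)}{U_2(K_0+u)}\ge\frac{1-u}{e^{-u}-e^{-1}},\qquad\quad\liminf\frac{U_1(0)}{U_2(0)}\ge\frac{K_0+1}{K_0+1-e^{-1}} .
\]
The first bound does not depend on $K_0$ and tends to $e$ as $u\uparrow1$. Taking $K_0=1/\varepsilon$ proves (i). The second tends to $e/(e-1)$ as $K_0\downarrow0$, which proves (ii).

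{\bf Step 4: a deterministic treaty.} Let $L\ge1$, $K_0=L/\varepsilon$ and $x=K_0+L-e^{-L}$. By Theorem \ref{th:lower} for the menu $\{1,b\}$, any policy that signs only $b$ costs at least $\int_x^\infty\min(\psi_1,\psi_b)\,dy$. We bound this integral by means of \eqref{eq:approx}. For $b\ge1/R$ it is at least
\[
\int_x^\infty\min\Big(e^{-y/(R-1)},\,e^{-(y-K_0)R/(R-1)}\Big)dy\ \longrightarrow\ e^{-(x-K_0)}\ge e^{-L}.
\]
For $b<1/R$ it is at least
\[
\int_x^{K_0+L}e^{-y/(R-1)}dy\ \longrightarrow\ e^{-L}.
\]
So $\liminf U^{\rm det}(x)\ge e^{-L}$. On the other hand, $U_1\le eV\le eU_2$ by Theorem \ref{th:single}, and \eqref{eq:U2} gives
\[
\limsup U_1(x)\le e^{1-L}\big(\exp(e^{-L})-1\big)\le2e^{1-2L}.
\]
Hence $\liminf U^{\rm det}(x)/U_1(x)\ge e^{L-1}/2$. Taking $L$ large proves (iii).
\end{proof}

\begin{proof}[Proof of the claims in Remark \ref{rem:robust}]
Let $L=1$ and $x\in[0,1)$. Charging the second contract in full raises the cost of the ladder policy by at most $K_0$. If we let $R\to\infty$ and then $K_0\downarrow0$, the lower bound on the ratio still tends to $(1-x)/(e^{-x}-e^{-1})$. This equals $e/(e-1)$ at $x=0$ and tends to $e$ as $x\uparrow1$.

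For two lines, take exponential claims with means $\theta R^2$ and $\theta$, intensities $\lambda\theta^{-2}R^{-3}$ and $\lambda\theta^{-2}$, and fees $K_0$ and $1$. The drifts and the variance rates of the lines add up. As $\lambda\to\infty$ and $\eta\uparrow\theta$,
\[
p(b_1,b_2)\longrightarrow\frac{Rb_1^2+b_2^2}{b_1/R+b_2},\qquad\text{uniformly for }b_2\ge1/R .
\]
Choose $\lambda$ and $\eta$ so that the relative error is at most $1/R$, as in Step 1. Treaties with $b_2<1$ have $K\ge1$, and treaties with $b_2=1$ have $p\ge(R-1)/(R+1)$. Also $p(1,1)\to\infty$. So \eqref{eq:U1gen} gives $\liminf U_1(x)\ge1-x$. Next, $p(R^{-2},1)\to1$ and $p(R^{-2},R^{-1})\to0$. The ladder through these two treaties reinsures each line at most once, and its cost obeys the bound in \eqref{eq:U2} with $L=1$. Letting $K_0\downarrow0$ gives the same limiting ratio as before.
\end{proof}

\section*{Proof of Theorem \ref{th:rate}}

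\begin{proof}
The constants $c_i,C_i>0$ below depend neither on $N$ nor on the policy.

{\bf Step 1: the two families.} For $0\le q<\lambda\mu(\theta-\eta)/\rho$, set
\[
\hat b(q):=\frac{2\big(\lambda\mu(\theta-\eta)-\rho q\big)}{\lambda\mu\theta},\qquad H(q):=\frac{\mu\theta}{\sigma^2\,\hat b(q)} .
\]
Since $\theta<2\eta$, we have $\hat b(q)\in(0,1)$. For every quota share $b$, expanding the square shows that
\begin{equation}\label{eq:square}
\tfrac12v(b)H(q)-m(b)-\rho q=\frac{\lambda\mu\theta}{2\hat b(q)}\big(b-\hat b(q)\big)^2 .
\end{equation}
The function $qH(q)$ increases from $0$ to $\infty$. Let $q^*$ solve $q^*H(q^*)=1$. By \eqref{eq:square} and \eqref{eq:p}, every quota share has $p(b)\ge q^*$, with equality at $b^*:=\hat b(q^*)$.

For a treaty with retained claim $r(Z)$, the function \eqref{eq:p} takes at $q^*$ the value
\[
\lambda\,\E\Big[\frac{r(Z)^2}{2q^*}-\theta r(Z)\Big]+\lambda\mu(\theta-\eta)-\rho q^* .
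\]
This vanishes for $r(z)=b^*z$. Over $r(z)\in[0,z]$, the integrand is minimized only by $r(z)=z\wedge\theta q^*$. This differs from $b^*z$ for all but two values of $z$, and $Z$ has a density. So the value is negative for this excess-of-loss treaty, which therefore has $p<q^*$.\footnote{The advantage of excess-of-loss treaties in diffusion models is classical; see \cite{AHT}. It does not agree with the numerical comparison described in \cite[Section 4.3]{FFT}, but it does agree with the optimal levels reported in that paper for exponential claims. These give $1/p\approx0.43$ for the quota share and $1/p\approx0.58$ for excess of loss.} Hence $p_0:=\min_\B p<q^*$, and the minimum is attained by an excess-of-loss treaty $b^\circ$. Put $g:=g_{b^\circ}$, and note that $g=\Lambda_L$.

{\bf Step 2: a candidate for $V$.} The function
\[
q_0\longmapsto\int_{p_0}^{q_0}\frac{1-p_0H(q)}{1-qH(q)}\,dq
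\]
increases continuously from $0$ to $\infty$ on $[p_0,q^*)$. Indeed, the numerator is at least $1-p_0/q^*>0$, and the denominator is positive and $O(q^*-q)$. Choose $q_0$ so that the integral equals $L$. Let $q(\cdot)$ solve
\[
q'=-1+qH(q),\qquad q(0)=q_0 .
\]
Its derivative is negative and bounded away from zero, so it reaches $p_0$ at a finite point $\bar w$. Changing variables in the integral gives
\begin{equation}\label{eq:L}
L=\bar w-p_0\int_0^{\bar w}H(q(w))\,dw .
\end{equation}
In particular $\bar w>L\ge x$. Define
\[
f(w):=q_0\exp\Big(-\int_0^w\frac{dy}{q(y)}\Big)\ \text{ for }0\le w\le\bar w,\qquad f(w):=g(w)\ \text{ for }w>\bar w .
\]
On $[0,\bar w]$ we have $f=-qf'$, $f''=-H(q)f'$ and $f'(0)=-1$. By \eqref{eq:L},
\[
-f'(\bar w-)=e^{-(\bar w-L)/p_0}=-g'(\bar w),\qquad f(\bar w)=-p_0f'(\bar w-)=g(\bar w).
\]
So $f$ is bounded and $C^1$, with Lipschitz derivative. For $w\in(0,\bar w)$ we have $0<H(q(w))<1/p_0$. Integrating from $0$ and from $\bar w$, we get
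\[
-f'(w)<\min\big(1,e^{-(w-L)/p_0}\big)=-g'(w).
\]
Therefore $f<g$ on $[0,\bar w)$.

Let $B(w):=\hat b(q(w))$ for $w\in[0,\bar w]$. This function is $C^1$, with $B'>0$ and $b^*\le B<1$. By \eqref{eq:square}, for every quota share $b$ and every $w\in[0,\bar w)$,
\begin{equation}\label{eq:regretrate}
c_1\big(b-B(w)\big)^2\le(\mathcal L_b-\rho)f(w)\le C_1\big(b-B(w)\big)^2 .
\end{equation}
For $w\ge\bar w$ we have $(\mathcal L_b-\rho)f(w)\ge0$, by \eqref{eq:subsol}.

Given $a\in\A$, let $\tau:=\inf\{t:k_t\ge L\}$. We may lower $k$ to $L\mathbf 1_{\{t\ge\tau\}}$. Before $\tau$ only quota shares are used, and $I$ increases only when $X=0$. Apply It\^o's formula to $e^{-\rho t}f(X_t)$ on $[0,\tau)$, and Lemma \ref{lem:sub} from $\tau$ on. This gives
\begin{equation}\label{eq:regret}
\J(x,a)-f(x)\ \ge\ \E\bigg[\int_0^\tau e^{-\rho t}(\mathcal L_{b_t}-\rho)f(X_t)\,dt+e^{-\rho\tau}(g-f)(X_{\tau-})\bigg].
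\end{equation}
Equality holds if $k=L\mathbf 1_{\{t\ge\tau\}}$ and $b^\circ$ is held from $\tau$ on. Both terms on the right are nonnegative, so $V(x)\ge f(x)$.

{\bf Step 3: the upper bound.} Let $n\ge1$, and define $t_j$ by $e^{-\rho t_j/2}=1-j/n$ for $0\le j\le n$, so that $t_0=0$ and $t_n=\infty$. Consider the following policy. It signs $b^\circ$ at the first time $\tau$ at which $X$ reaches $\bar w$. At each $t_j<\tau$ it signs the quota share $B(X_{t_j})$. It uses at most $n+1$ contracts.

For $t_j\le t<t_{j+1}\wedge\tau$ we have $|X_t-X_{t_j}|\le2\sup_{t_j\le s\le t}|Y_s-Y_{t_j}|$. The function $B$ is bounded and Lipschitz, and $m$ and $v$ are bounded. So, for $t\in[t_j,t_{j+1})$,
\[
\E\big[(b_t-B(X_t))^2\mathbf 1_{\{t<\tau\}}\big]\le C_2(t-t_j)\le\frac{2C_2}\rho\big(e^{\rho(t-t_j)/2}-1\big)\le\frac{2C_2}{\rho n}\,e^{\rho t/2}.
\]
Since $g(\bar w)=f(\bar w)$, \eqref{eq:regretrate} and the equality in \eqref{eq:regret} give
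\[
U_{n+1}(x)\le f(x)+\frac{4C_1C_2}{\rho^2n}.
\]
Hence $V(x)=f(x)$. The upper bound follows, also for $N=1$ because $U_1(x)$ is finite.

{\bf Step 4: the lower bound.} Let $a$ use at most $N$ contracts, and put $\Delta:=\J(x,a)-f(x)$. Fix a compact interval $\mathcal I\subset(0,\bar w)$ with $x$ in its interior. Let $\zeta$ be the minimum of $1$ and the exit time of $Y$ from $\mathcal I$, and let $T:=\zeta\wedge\tau$. Since $m$ and $v$ are bounded, $\E[\zeta]\ge c_2$. On $[0,T)$ we have $X=Y$, and $g-f$ is bounded away from zero on $\mathcal I$. By \eqref{eq:regretrate} and \eqref{eq:regret},
\begin{equation}\label{eq:small}
\E\int_0^T\big(b_t-B(Y_t)\big)^2dt+\P(\tau<\zeta)\le C_3\Delta .
\end{equation}
In particular $\E[T]\ge c_2-C_3\Delta$.

For a quota share $b$, let $\pi(b)$ be the point of $\mathcal I$ at which $|b-B(\cdot)|$ is smallest. Put $\xi_t:=Y_t-\pi(b_t)$ for $t<T$. The number $B(\pi(b))$ is the projection of $b$ onto the interval $B(\mathcal I)$, and $B'>0$. Hence $|\xi_t|\le C_4|b_t-B(Y_t)|$.

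For $\delta\in(0,1]$, let $\chi(y):=\delta^2(1-\cos(y/\delta))$. Then
\[
0\le\chi\le2\delta^2,\qquad|\chi'|\le\delta,\qquad\chi''(y)\ge1-\frac{y^2}{2\delta^2}.
\]
We have $v(b)=\lambda\sigma^2b^2$, and $b^2\ge\frac12(b^*)^2-(b-B(w))^2$ for all $w\in\mathcal I$. So, for $t<T$,
\[
\mathcal L_{b_t}\chi(\xi_t)\ \ge\ c_3-C_5\,\delta^{-2}\big(b_t-B(Y_t)\big)^2-C_6\,\delta .
\]
The signing dates cut $[0,T)$ into at most $N+1$ intervals. On each of them $d\xi_t=dY_t$, and $\chi(\xi_t)$ increases by at most $2\delta^2$. Apply It\^o's formula on each interval, sum, and take expectations. With \eqref{eq:small} and $T\le1$, we obtain
\[
2\delta^2(N+1)\ \ge\ \E\int_0^T\mathcal L_{b_t}\chi(\xi_t)\,dt\ \ge\ c_2c_3-C_7\,\delta^{-2}\Delta-C_6\,\delta .
\]
Choose $\varepsilon\in(0,1]$ with $2\varepsilon+C_6\sqrt\varepsilon\le c_2c_3/2$, and take $\delta^2=\varepsilon/(N+1)$. Then
\[
\Delta\ \ge\ \frac{c_2c_3\,\varepsilon}{2C_7\,(N+1)} ,
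\]
which proves the lower bound.
\end{proof}

\end{document}
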